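\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\Pull}{\textup{\textsf{Pull}}}
\newcommand{\Reflect}{\textup{\textsf{Reflect}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Kirszbraun Extension and Lipschitz Smoothing\\ without Multiplicative Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zaichyk, Biess, Kontorovich and Makarychev gave fast algorithms for the two stages of vector-valued Lipschitz regression: smoothing the labels and extending them to a new point. Both rest on multiplicative weight updates. We give short direct proofs of both runtime bounds, with a better dependence on the precision. For extension, we repeatedly move toward a label whose constraint is violated, and one identity bounds the number of moves. For smoothing, we reflect alternately in a fixed affine space and a product of unit balls, and one telescoping sum bounds the error.
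\end{abstract}

\section{Introduction}

\paragraph{Regression.}
Suppose that $n$ points of $\R^a$ carry noisy labels in $\R^b$, and that we wish to fit an $L$-Lipschitz map to them. \citet{ZBKM}, henceforth ZBKM, do this in two stages, as \citet{GKK} did for scalar labels. \emph{Smoothing} moves the labels as little as possible so that they obey the Lipschitz condition. \emph{Extension} then finds a compatible label for a test point. Such a label exists by Kirszbraun's theorem.

\paragraph{Convex optimization.}
Both stages are convex programs, which ZBKM solve by the multiplicative weight update (MWU) method \citep{AHK}. For each one they build an oracle for weighted averages of the constraints, prove it correct, bound its width, and invoke an MWU convergence theorem. For smoothing, the weights must also be perturbed to keep the width small, as in \citet{CKMST}, and every iteration produces a new Laplacian matrix.

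\paragraph{Motivation and contribution.}
Our aim is to prove the same bounds without this apparatus. For each stage, a calculation of a few lines replaces the oracle analysis, the width bound and the MWU theorem together. These calculations are the proofs of Theorem~\ref{thm:ext} and Lemma~\ref{lem:reflect}.

Like ZBKM, we quote Kirszbraun's theorem for extension and a fast Laplacian solver for smoothing. When all pairs of points are constrained, as in the regression problem itself, we do not need the solver either. Our matrix stays fixed throughout a run, so Gaussian elimination suffices.

The smoothing analysis of ZBKM takes an estimate of the optimum as input, noting that binary search can supply it, and treats the linear systems as solved exactly. The appendices carry out the search and account for the solver's error within the stated time.

\paragraph{Related work.}
We keep three ideas from ZBKM: anchoring the extension at the nearest neighbor, dividing each constraint by its right-hand side, and treating the distortion as one more constraint. We know of no other published proof of their bounds.

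Moving toward an uncovered point is a familiar way to approximate the minimum enclosing ball, which corresponds to equal radii in our problem. See \citet{Panigrahy}, who needs $O(1/\eps)$ moves, and \citet{MS}, who use a fixed step. Like them, we track the distance to a solution. \citet{KY} allow unequal radii, with a bound that depends on their ratio.

Alternating reflection is the Peaceman--Rachford method \citep{PR,LM}. The $O(1/T)$ convergence of its averages is known \citep{DY}, and Lemma~\ref{lem:reflect} is that telescoping argument, written out for our two sets and with an error term. \citet{LRS} replaced MWU by projections with a fixed Laplacian for maximum flow, using accelerated gradient descent. Closest to our setting, \citet{BSD} apply Peaceman--Rachford to the all-pairs smoothing program, and alternating projections to extension. They split the program differently, copying the variables for each pair, and bound the cost per iteration. What we add is a splitting for smoothing, and a potential for extension, under which the number of iterations does not depend on the coordinates of the data.

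\paragraph{Main results.}
We prove Theorems 3.1 and 3.5 of ZBKM (arXiv numbering) in the sharper forms below. Here $\eps$ is the precision and $m$ is the number of constrained pairs.
\begin{center}
\small
\renewcommand{\arraystretch}{1.9}
\begin{tabular}{l|c|c}
 & ZBKM & Theorems~\ref{thm:ext} and~\ref{thm:smooth}\\ \hline
Extension & $O\big(na+nb\,\frac{\log n}{\eps^2}\big)$
 & $O\big(na+nb\,\frac{\log(1/\eps)}{\eps}\big)$\\
Smoothing & $O\big(ma+m^{3/2}b\log^2 n\,\frac{\log(1/\eps)}{\eps^{5/2}}\big)$
 & $O\big(ma+m^{3/2}b\log^2 n\,\frac{\log^2(1/\eps)}{\eps}\big)$
\end{tabular}
\end{center}
We do not revisit their low-dimensional and multi-point variants of extension, or their generalization bounds.

\section{Formal setup}

\paragraph{Conventions.}
Throughout, $n\ge2$, $0<\eps\le1/2$, and logarithms are binary. Runtime counts exact operations on real numbers. Vectors carry the Euclidean norm and matrices the Frobenius norm.

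\paragraph{Reflections.}
Let $P_S(u)$ be the point nearest to $u$ in a closed convex set $S$. Reflection in $S$ does not increase the distance to any $p\in S$:
\begin{equation}\label{eq:refl}
\|(2P_S(u)-u)-p\|\le\|u-p\|.
\end{equation}
Indeed, with $q=P_S(u)$, the square of the left side minus the square of the right is $4\langle u-q,\,p-q\rangle$. If this were positive, a small step from $q$ toward $p$ would give a point of $S$ nearer to $u$.

\paragraph{Kirszbraun theorem.}
Every $L$-Lipschitz map from a subset of $\R^a$ to $\R^b$ has an $L$-Lipschitz extension to $\R^a$ \citep{Kirszbraun}.

\section{Learning algorithm}

\paragraph{Overview.}
The learner smooths the sample once and then runs the extension algorithm on each test point. In both analyses we fix an exact solution $p$, unknown to the algorithm, and follow the distance from the current iterate to $p$.

\subsection{Approximate Lipschitz extension}

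\paragraph{Problem statement.}
The input consists of points $x_1,\dots,x_n,x^*\in\R^a$ and labels $y_1,\dots,y_n\in\R^b$ such that $x_i\mapsto y_i$ is $L$-Lipschitz. Put $r_i=L\|x^*-x_i\|$. We seek $z\in\R^b$ with $\|z-y_i\|\le(1+\eps)r_i$ for every $i$.

\begin{theorem}\label{thm:ext}
Algorithm \Pull\ finds such a point in time $O(na+nb\log(1/\eps)/\eps)$.
\end{theorem}

\begin{algorithm}[h]
\caption{\Pull}
\begin{algorithmic}[1]
\State \textbf{let} $z$ be the label of a nearest neighbor of $x^*$ among $x_1,\dots,x_n$
\While{$\|z-y_i\|>(1+\eps)r_i$ for some $i$}
\State $z\gets(z+\eps y_i)/(1+\eps)$
\EndWhile
\State \textbf{return} $z$
\end{algorithmic}
\end{algorithm}

\paragraph{Analysis.}
The output is correct whenever the loop stops, so we only have to count the moves.

\begin{proof}[Proof of Theorem~\ref{thm:ext}]
Kirszbraun's theorem gives a point $p$ with $\|p-y_i\|\le r_i$ for all $i$. Let $r=\min_i r_i$. Initially $\|z-p\|\le r$. If $r=0$ there are no moves, so assume $r>0$. For a move from $z$ to $z'=(z+\eps y_i)/(1+\eps)$, expanding the squares gives
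\begin{align*}
(1+\eps)\|z'-p\|^2
&=\|z-p\|^2+\eps\|y_i-p\|^2-\frac{\eps}{1+\eps}\|z-y_i\|^2\\
&\le\|z-p\|^2+\eps r_i^2-\eps(1+\eps)r_i^2
\;\le\;\|z-p\|^2-\eps^2r^2 .
\end{align*}
Adding $(1+\eps)\eps r^2$ to both sides shows that each move divides $\|z-p\|^2+\eps r^2$ by at least $1+\eps$. This quantity starts at no more than $(1+\eps)r^2$ and is always at least $\eps r^2$. Hence there are $O(\log(1/\eps)/\eps)$ moves. Each costs $O(nb)$, and computing the $r_i$ costs $O(na)$.
\end{proof}

\subsection{Smoothing}

\paragraph{Problem statement.}
The input consists of points $x_1,\dots,x_n\in\R^a$, arbitrary labels $y_1,\dots,y_n\in\R^b$, and a simple graph $G=([n],E)$ with $m$ edges. Isolated vertices can keep their labels, so we assume $n\le2m$. Put $r_{ij}=L\|x_i-x_j\|$. We write a labeling as an $n\times b$ matrix $\Z$ with rows $z_i$, and the given labeling as $\Y$.

Call $\Z$ \emph{feasible} if $\|z_i-z_j\|\le r_{ij}$ for all $(i,j)\in E$. Let $\Z^*$ be the feasible labeling that minimizes the distortion $\|\Z-\Y\|^2$, and let $R^*=\|\Z^*-\Y\|$. We seek $\Z$ with
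\begin{equation}\label{eq:goal}
\|\Z-\Y\|^2\le(1+\eps)(R^*)^2
\quad\text{and}\quad
\|z_i-z_j\|\le(1+\eps)r_{ij}\ \text{ for all }(i,j)\in E.
\end{equation}

\paragraph{Laplace's problem.}
Fix a guess $R>0$ for $R^*$, and define an affine map with $m+1$ blocks:\footnote{Like ZBKM, we divide by $r_{ij}$. If some $r_{ij}=0$, omit those blocks and restrict $F$ to labelings that agree across those edges. The matrix $M$ in \eqref{eq:laplace} is then a positive diagonal matrix plus the Laplacian of the contracted graph, and the proofs are otherwise unchanged.}
\[
F(\Z)=\left(\frac{\Z-\Y}{R},\ \Big(\frac{z_i-z_j}{r_{ij}}\Big)_{(i,j)\in E}\right).
\]
Let $V$ be the image of $F$, and let $C$ be the set of points whose blocks all have norm at most $1$. Call $\Z$ \emph{$R$-good} if all blocks of $F(\Z)$ have norm at most $1+\eps$.

To project onto $C$, we scale each block of norm greater than $1$ to norm $1$. Projecting onto $V$ is a least-squares problem. Write $F(\Z)=A\Z+F(0)$, where $A$ is an $(n+m)\times n$ matrix with at most two nonzero entries per row. Then $P_V(u)=F(\Z)$, where
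\begin{equation}\label{eq:laplace}
M\Z=A^\top(u-F(0)),\qquad M=A^\top A=R^{-2}I+\mathcal L,
\end{equation}
and $\mathcal L$ is the Laplacian of $G$ with edge weights $r_{ij}^{-2}$.

\begin{algorithm}[h]
\caption{\Reflect$(R)$}
\begin{algorithmic}[1]
\State \textbf{let} $u_0=0$ and $T=\lceil2\sqrt{m+1}/\eps\rceil$
\For{$t=1$ to $T$}
\State using \eqref{eq:laplace}, find $\Z_t$ such that $v_t=F(\Z_t)$ is within $\eps/2$ of $P_V(u_{t-1})$\label{line:proj}
\State $w_t=2v_t-u_{t-1}$ \Comment{reflect in $V$}
\State $u_t=2c_t-w_t$, where $c_t=P_C(w_t)$ \Comment{reflect in $C$}
\EndFor
\State \textbf{return} $\bar\Z=\frac1T\sum_{t=1}^T\Z_t$
\end{algorithmic}
\end{algorithm}

\paragraph{Analysis.}
Reflections keep $u_t$ near the origin, so its increments must nearly cancel.

\begin{lemma}\label{lem:reflect}
If $R\ge R^*$, then \Reflect$(R)$ returns an $R$-good labeling.
\end{lemma}

\begin{proof}
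The point $p=F(\Z^*)$ lies in $V\cap C$, and in particular $\|p\|\le\sqrt{m+1}$. Applying \eqref{eq:refl} to $C$ and then to $V$ gives $\|u_t-p\|\le\|w_t-p\|\le\|u_{t-1}-p\|+\eps$. Since $u_0=0$,
\begin{equation}\label{eq:bounded}
\|u_t\|\le2\sqrt{m+1}+t\eps .
\end{equation}
Now $u_t-u_{t-1}=2(c_t-v_t)$. Summing over $t$, we find that the averages $\bar c$ and $\bar v$ of the $c_t$ and $v_t$ satisfy
\[
\|\bar c-\bar v\|=\frac{\|u_T\|}{2T}\le\frac{\sqrt{m+1}}{T}+\frac\eps2\le\eps .
\]
As $\bar c\in C$, every block of $\bar v=F(\bar\Z)$ has norm at most $1+\eps$.
\end{proof}

\begin{theorem}\label{thm:smooth}
A labeling satisfying \eqref{eq:goal} can be found with probability at least $1-n^{-10}$ in expected time
\[
O\big(ma+m^{3/2}b\,(\log n)^2\log^2(1/\eps)/\eps\big).
\]
If $G$ is complete, one can be found deterministically in time $O\big(an^2+bn^3\log(\eps^{-1}\log n)/\eps\big)$.
\end{theorem}

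\begin{proof}
It suffices to find an $R$-good labeling with $R\le(1+\eps)R^*$. Its distortion is at most $(1+\eps)^4(R^*)^2$, so working with $\eps/5$ in place of $\eps$ gives \eqref{eq:goal}. If some $R\in[R^*,(1+\eps)R^*]$ is supplied, as in ZBKM, one run of \Reflect\ does this by Lemma~\ref{lem:reflect}. Otherwise, binary search does it with $K=O(\log(\eps^{-1}\log n))$ runs and $O(mb\log n)$ preprocessing (Appendix~\ref{app:search}).

Computing the $r_{ij}$ costs $O(ma)$. A run has $T=O(\sqrt m/\eps)$ iterations, each costing $O(mb)$ plus one solution of \eqref{eq:laplace}.

If $G$ is complete, invert $M$ once per run in time $O(n^3)$. Each of the $O(n/\eps)$ iterations then costs $O(n^2b)$, which gives the second bound.

For general $G$, a Laplacian solver performs line~\ref{line:proj} in expected time $O(mb(\log n)^{2/3}\log(n/\eps))$, with total failure probability at most $n^{-10}$ (Appendix~\ref{app:solver}). Multiplying by $KT$ gives the first bound, since $K=O((\log n)^{1/3}\log(1/\eps))$ and $\log(n/\eps)\le2\log n\log(1/\eps)$.
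\end{proof}

\section{Discussion and Conclusions}

The MWU proofs apply a theorem about arbitrary concave constraints. The proofs above use the fact that the constraints are Euclidean balls, and this also explains the bounds. In extension, the initial distance to a solution is at most the smallest radius, so the number of moves does not depend on $n$. In smoothing, the factor $\sqrt m$, which ZBKM obtain from the width of a perturbed oracle, is just the radius of a product of $m+1$ unit balls. Randomness enters only through the Laplacian solver, as it does in ZBKM. All our comparisons concern worst-case bounds; we have run no experiments.

\appendix

\section{Binary search}\label{app:search}

We first compute a crude solution, so that the range of the search does not depend on the magnitudes of the data.

\begin{lemma}\label{lem:crude}
A feasible $\Z^\circ$ with $\|\Z^\circ-\Y\|\le n^2R^*$ can be computed in time $O(mb\log n)$.
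\end{lemma}

\begin{proof}
For each edge write $y_i-y_j=q_{ij}+s_{ij}$, where $q_{ij}$ is the projection of $y_i-y_j$ onto the ball of radius $r_{ij}$ about $0$. For each coordinate $k$, let $\delta_k=\max_{(i,j)\in E}|s_{ij}(k)|$. Sort the numbers $y_1(k),\dots,y_n(k)$, keep the smallest in place, and shrink each gap $g$ between consecutive numbers to $\max(g-\delta_k,0)$. This defines $z^\circ_1(k),\dots,z^\circ_n(k)$ within the stated time.

Any two of the numbers either merge or get closer by at least $\delta_k$. So on every edge $|z_i^\circ(k)-z_j^\circ(k)|\le|q_{ij}(k)|$ for all $k$, and $\Z^\circ$ is feasible.

Let $d_i=y_i-z_i^*$. Since $z_i^*-z_j^*$ lies in the ball of radius $r_{ij}$, we have $\|s_{ij}\|\le\|d_i-d_j\|$. Each number moved by at most $n\delta_k$, so
\[
\|\Z^\circ-\Y\|^2\le n^3\sum_k\delta_k^2\le n^3\!\sum_{(i,j)\in E}\!\|s_{ij}\|^2
\le n^3\sum_{i<j}\|d_i-d_j\|^2\le n^4(R^*)^2 .
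\]
The last step uses $\sum_{i<j}\|d_i-d_j\|^2=n\sum_i\|d_i\|^2-\|\sum_i d_i\|^2$.
\end{proof}

If $\Z^\circ=\Y$, return it. Otherwise set $h=\|\Z^\circ-\Y\|$ and $\ell=h/n^2$. We maintain two invariants: $\ell\le R^*$, and we hold an $h$-good labeling, initially $\Z^\circ$. Run \Reflect\ with $R=\sqrt{\ell h}$ and test in time $O(mb)$ whether the output is $R$-good. If it is, keep it and set $h=R$. If not, then $R<R^*$ by Lemma~\ref{lem:reflect}, and we set $\ell=R$. Each run halves $\log(h/\ell)$. After $K=O(\log(\eps^{-1}\log n))$ runs we therefore have $h\le(1+\eps)\ell\le(1+\eps)R^*$.

\section{Approximate projection}\label{app:solver}

Write $\|\xi\|_N^2=\xi^\top N\xi$. We use the following weakened form of a known result.

\begin{theorem}[{\citealp[Theorem 1.1]{CKPPR}}]\label{thm:solver}
Let $N$ be the Laplacian of a connected weighted graph with $n$ vertices and $m$ edges. Given $N$ and a vector $N\xi^*$, one can compute in expected time $O(m(\log n)^{2/3})$ a vector $\xi$ that satisfies $\|\xi-\xi^*\|_N\le\frac12\|\xi^*\|_N$ with probability at least $\frac12$.
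\end{theorem}

This solver is slightly faster than the one ZBKM quote, and we use the difference only to pay for the binary search. It applies to $M$ in the usual way. Add a vertex joined to all the others by edges of weight $R^{-2}$, extend the right-hand side so that it sums to zero, and shift the answer so that it vanishes at the new vertex.

To perform line~\ref{line:proj} with $u=u_{t-1}$, start from $\Z=\Z^\circ$. For a column $\zeta$ of $\Z$, let $\zeta^*$ be the same column of the exact solution of \eqref{eq:laplace}. The errors $\|\zeta-\zeta^*\|_M^2$ of the $b$ columns sum to $\|F(\Z)-P_V(u)\|^2$. For each column, repeat the following $J$ times: call the solver on $M\zeta^*-M\zeta$, and add the answer to $\zeta$ if this lowers the error. The test takes time $O(m)$, because $M\zeta^*$ is known and the error is $\zeta^\top M\zeta-2\zeta^\top M\zeta^*$ plus a constant. Each repetition multiplies the expected error by at most $\frac12\cdot\frac14+\frac12=\frac58$.

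The binary search needs accuracy only in runs with $R\ge R^*$. In such a run, $\|F(\Z^\circ)\|^2\le n^4+m\le2n^4$ by Lemma~\ref{lem:crude}. If the earlier iterations of the run were accurate, then $\|u\|\le4\sqrt{m+1}\le4n$ by \eqref{eq:bounded}. Hence
\[
\|F(\Z^\circ)-P_V(u)\|\le\|F(\Z^\circ)-u\|\le4n^2 .
\]
By Markov's inequality, line~\ref{line:proj} then fails with probability at most $64n^4(5/8)^J/\eps^2$. The total number $KT$ of iterations is polynomial in $n/\eps$, so $J=O(\log(n/\eps))$ makes the total failure probability at most $n^{-10}$. Line~\ref{line:proj} makes $bJ$ calls to the solver, and so takes expected time $O(mb(\log n)^{2/3}\log(n/\eps))$.

\end{document}
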